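# A Short Proof of Privacy for Multi-Attribute SuLQ Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Nissim proved that a database with independent rows can answer $T$ adaptive counting queries, with binomial noise of magnitude $\tilde O(\sqrt T/\delta)$, so that the log-odds of any given property of a row change by at most $\delta=O(1)$, except with negligible probability. We give a short, self-contained proof for the same algorithm and the same privacy definition. We compare the real interaction with one in which the target row's contribution to each answer is replaced by a fair coin. In that experiment the likelihood ratio is exactly a product of independent factors, and one moment estimate finishes the argument. No truncation of the noise, drift estimate, martingale inequality or composition theorem is needed.

**Keywords:** Data Privacy, Statistical Databases, Binomial Noise, Adaptive Queries.

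## 1 Introduction

Building on work of Dinur and Nissim [6], Dwork and Nissim [8] studied a database that answers a sub-linear number of counting queries (a *SuLQ database*) and masks each answer with a sum of fair coins. Their main theorem [8, Theorem 1] says that, when the rows are independent, such a database protects any given Boolean property of any given row. The privacy of all their datamining procedures rests on this theorem, which we prove again here.

**Privacy.** The adversary knows every row but one, and chooses each query after seeing the earlier answers. Privacy is lost if the answers noticeably change its odds that the unknown row has some property $f$. A proof has to deal with three difficulties. The noise has bounded support, so the odds can change by an infinite factor. The queries are adaptive. Finally, each of the hypotheses $f=0$ and $f=1$ is a mixture of many possible rows, whose weights shift with every answer.

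**Methodology.** The proof in [8] follows the log-odds from one query to the next. We work with the whole transcript at once, and compare each possible row with a single reference experiment. The unknown row adds one bit to the $R$ noise coins in each answer. In the reference experiment, that bit is one more coin.

### 1.1 Our Results

For independent rows, $T$ adaptive Boolean counting queries, $R$ noise coins per answer and $0<\delta\le1$, we show that the log-odds of a given property move by more than $\delta$ with probability at most

$$8\cdot 2^{-\delta^2R/(100T)}.$$

With $R=\lceil (T/\delta^2)\log^\mu n\rceil$, where $n$ is the number of rows, this is negligible for every $\mu>1$; the value given in [8] is $\mu=6$. The number of attributes, the number of queries and the prior probability of the property are unrestricted. Theorem 1 below also covers constant and slowly growing $\delta>1$.

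The reference experiment disposes of the three difficulties as follows.

1. *Bounded support.* The likelihood ratio of one answer against the reference is exactly $1\pm u$, where $u$ is an average of random signs. It is never infinite.
2. *Adaptivity.* The query and the row determine only the sign in $1\pm u$. As $u$ is symmetric, the distribution of the product of these ratios depends on neither the adversary nor the row.
3. *Mixtures.* All rows are compared with the same reference, so we pass from rows to properties by averaging once, with the prior weights.

The only estimate left is a moment of $\prod_t(1+u_t)-1$, which takes a few lines.

### 1.2 Related Work

The original proof [8] discards large noise values, estimates the size and the mean of the logarithm of a ratio of binomial coefficients, transfers these estimates to mixtures at each step, and applies Azuma's inequality. Blum, Dwork, McSherry and Nissim [3] extended the analysis to real-valued queries. They use Gaussian noise, so their theorem concerns a different algorithm.

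The shortest earlier route we know for binomial noise chains three results on differential privacy. Dwork, Kenthapadi, McSherry, Mironov and Naor [7] analyze a single binomial answer. The composition theorem of Dwork, Rothblum and Vadhan [9], or its optimal form [12], handles $T$ adaptive answers. After averaging over rows, a lemma of Kasiviswanathan and Smith [13, Lemma 3.3] converts the outcome back into a bound on likelihood ratios. Written out, this route contains a truncation argument, a proof of the composition theorem and the conversion. Applied directly, it requires $\mu>2$.

Rényi divergences make composition easy [5,14]. However, a binomial and its shift have infinite Rényi divergence of every order above one, so truncation is needed there too. Agarwal et al. [1] give a finer and longer analysis of binomial noise for a fixed vector of queries, with a better leading constant than ours.

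Our ingredients have precedents. Likelihood ratios that are linear in a count are familiar from the shuffle model [11; 15, Sect. 8.1], as is comparison with a data-independent distribution [2]. Feldman et al. [10, Appendix A] compare a binomial and its shift through a binomial with one more trial. Closest in technique are Girgis et al. [11], who bound moments of a one-round likelihood ratio and then use Rényi composition. Wang, Balle and Kasiviswanathan [16, Appendix F] derive privacy from central moments of likelihood ratios by Markov's inequality. Our Proposition 1 also follows from Bonami's hypercontractive inequality [4]. We prove it directly by comparing coefficients, as in the classical proof of Khintchine's inequality.

Our contribution is to apply these ideas to the entire adaptive transcript, which removes the separate truncation and composition steps. None of the results cited above is used in the proof.

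## 2 Preliminaries

**Notation.** Logarithms are to base 2. A quantity is $\mathsf{neg}(n)$ if it is $n^{-\omega(1)}$, and $\tilde O$ hides factors polylogarithmic in $n$. We write $B_m$ for a sum of $m$ independent uniform bits. An *$N$-average* is the average of $N$ independent uniform signs, or equivalently a variable distributed as $2B_N/N-1$.

### 2.1 The Database Model

A database consists of independent rows $d_1,\dots,d_n\in\{0,1\}^k$, where $d_i$ has an arbitrary distribution $\mathcal D_i$.

**Statistical Queries.** A query specifies a set $q\subseteq[n]$ and a function $g:\{0,1\}^k\to\{0,1\}$. Its exact answer is $a_{q,g}=\sum_{j\in q}g(d_j)$.

**Perturbation.** An algorithm is *within perturbation* $\mathcal E$ if, on each query, its answer differs from the exact one by more than $\mathcal E$ with probability $\mathsf{neg}(n)$.

### 2.2 Probability Tool

An $N$-average $u$ is symmetric about zero, and for all real $\theta$,

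$$\mathbf E[e^{\theta u}]=\cosh(\theta/N)^N\le e^{\theta^2/(2N)}.\tag{1}$$

**Proposition 1.** *Let $u_1,\dots,u_T$ be independent $N$-averages, and let $r$ be a positive integer with $2rT\le N$. Then*

$$\mathbf E\Big[\Big(\prod_{t=1}^T(1+u_t)-1\Big)^{2r}\Big]\le\Big(\frac{2erT}{N}\Big)^r.$$

*Proof.* Put $\lambda=\sqrt{N/(2rT)}\ge1$, and compare the power series

$$F(z)=\lambda\Big(\prod_t(1+z_t)-1\Big),\qquad G(z)=\exp\Big(\lambda\sum_t z_t\Big).$$

The monomials occurring in $F$ are $\prod_{t\in S}z_t$ with $S\neq\emptyset$. Each has coefficient $\lambda$ in $F$ and $\lambda^{|S|}\ge\lambda$ in $G$. All coefficients of both series are nonnegative, so every coefficient of $F^{2r}$ is at most the corresponding coefficient of $G^{2r}$.

By independence and symmetry, every monomial in $u_1,\dots,u_T$ has nonnegative expectation. The $u_t$ are bounded, so we may take expectations term by term. Using (1),

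$$\mathbf E[F(u)^{2r}]\le\mathbf E[G(u)^{2r}]\le e^{T(2r\lambda)^2/(2N)}=e^r.$$

Divide by $\lambda^{2r}$. ∎

## 3 Privacy Definition

We use the definition of [8]. Fix a row index $i$ and a property $f:\{0,1\}^k\to\{0,1\}$. The adversary may be adaptive, randomized and computationally unbounded. It knows the row distributions and all rows other than $d_i$.

Let $p_0=\Pr[f(d_i)=1]$. Let $p_T$ be the probability of the same event given everything the adversary has seen, namely the other rows, its own coins and the answers.

**Confidence.** The change in the adversary's confidence is

$$\Delta\mathrm{conf}^{i,f}=\Big|\log\frac{p_T}{1-p_T}-\log\frac{p_0}{1-p_0}\Big|.$$

If $p_0\in\{0,1\}$ there is nothing to learn, and we take the change to be $0$. Otherwise it is infinite when $p_T\in\{0,1\}$.

**Definition 1 ($(\delta,T)$-Privacy [8]).** *An algorithm is $(\delta,T)$-private if $\Pr[\Delta\mathrm{conf}^{i,f}>\delta]\le\mathsf{neg}(n)$ for all row distributions, all $i$ and $f$, and all adversaries that ask at most $T$ queries. The probability is over the database and the coins of both parties.*

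## 4 Privacy of Multi-Attribute SuLQ Databases

The algorithm of [8] has one parameter, a positive integer $R$.

> **SuLQ Database Algorithm $\mathcal A$**
>
> On query $(q,g)$, draw a fresh copy of $B_R$ and return $\hat a_{q,g}=a_{q,g}+B_R-R/2$.

From now on $N=R+1$. The following identity compares $R$ coins and a fixed bit with $N$ coins.

**Proposition 2.** *For every $b\in\{0,1\}$ and every integer $s$,*

$$\Pr[B_R+b=s]=\Pr[B_N=s]\cdot\Big(1+(2b-1)\Big(\frac{2s}{N}-1\Big)\Big).$$

*Proof.* Both sides vanish unless $0\le s\le N$. In that range, use $\binom{R}{s-1}=\frac sN\binom Ns$ for $b=1$, and $\binom Rs=\frac{N-s}{N}\binom Ns$ for $b=0$. ∎

**Theorem 1.** *Let the rows be independent, let $T\ge1$ be an integer, and let $\delta>0$.*

1. *For every $R$, $i$ and $f$, and every adversary that asks $\mathcal A$ at most $T$ queries,*
$$\Pr[\Delta\mathrm{conf}^{i,f}>\delta]\le 8\cdot2^{-\min(\delta,1)^2R/(100T)}.$$
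2. *Fix $\mu>1$ and let $R=\lceil(T/\delta^2)\log^\mu n\rceil$. If $\delta=O(1)$, or more generally $\delta=o(\log^{(\mu-1)/2}n)$, then $\mathcal A$ is $(\delta,T)$-private within perturbation $\tilde O(\sqrt T/\delta)$.*

Theorem 1 of [8] is the case of part 2 in which $T=O(n^c)$ with $c<1$, and $\delta$ is constant or polynomially small.

*Proof.* For part 1 we may assume that $\delta\le1$ and $0<p_0<1$. Let $r=\lfloor\delta^2R/(100T)\rfloor$. It suffices to prove the bound $4\cdot2^{-r}$, so we may also assume $r\ge1$. Note that $2rT\le N$.

Condition on the other rows and on the adversary's coins. By independence, this does not change the distribution of $d_i$. The $t$th query $(q_t,g_t)$ is now a function of the earlier answers. If the adversary has stopped, or the earlier answers are impossible, let it ask a query with $q_t=\emptyset$, which reveals nothing. Thus there are always exactly $T$ queries.

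Remove the known terms from the $t$th answer $\hat a_t$ by setting

$$s_t=\hat a_t+R/2-\sum_{j\in q_t\setminus\{i\}}g_t(d_j).$$

By induction on $t$, the sequences $(s_1,\dots,s_t)$ and $(\hat a_1,\dots,\hat a_t)$ determine each other. If $d_i=x$, then $s_t$ is a fresh copy of $B_R$ plus a bit $b_t(x)$, equal to $g_t(x)$ if $i\in q_t$ and to $0$ otherwise. This bit depends only on $x$ and $s_1,\dots,s_{t-1}$.

**The reference experiment.** Let $Q$ be the distribution of $s=(s_1,\dots,s_T)$ under which the $s_t$ are independent copies of $B_N$. Put $u_t=2s_t/N-1$. Applying Proposition 2 to each answer in turn gives

$$\Pr[s\mid d_i=x]=Q(s)L_x(s),\qquad L_x=\prod_{t=1}^T\big(1+(2b_t(x)-1)u_t\big).$$

Under $Q$, given $s_1,\dots,s_{t-1}$, the sign $2b_t(x)-1$ is fixed and $u_t$ is an $N$-average. By symmetry, $(2b_t(x)-1)u_t$ is then also an $N$-average, whatever the past. Hence, for each fixed $x$, these $T$ variables are independent $N$-averages, and Proposition 1 yields

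$$\mathbf E_Q[(L_x-1)^{2r}]\le(2erT/N)^r.\tag{2}$$

**From rows to properties.** For $v\in\{0,1\}$ let

$$K_v=\sum_x\Pr[d_i=x\mid f(d_i)=v]\,L_x,$$

so that $\Pr[s\mid f(d_i)=v]=Q(s)K_v(s)$. By Bayes' rule, $\Delta\mathrm{conf}^{i,f}=|\log(K_1/K_0)|$ on every transcript of positive probability. By convexity of $y\mapsto(y-1)^{2r}$, the bound (2) also holds with $K_v$ in place of $L_x$. So $Z=\max(|K_0-1|,|K_1-1|)$ satisfies

$$\mathbf E_Q[Z^{2r}]\le2(2erT/N)^r\qquad\text{and}\qquad\Pr[s]\le Q(s)\big(1+Z(s)\big).\tag{3}$$

**The probability of a breach.** If $Z\le\delta/3$, then

$$\Delta\mathrm{conf}^{i,f}\le\log\frac{1+\delta/3}{1-\delta/3}\le\delta,$$

because the middle expression is convex on $[0,1]$ and equals $\delta$ at both endpoints. A breach therefore requires $3Z/\delta>1$, and in that case $1+Z\le2(3Z/\delta)^{2r}$. By (3),

$$\Pr[\Delta\mathrm{conf}^{i,f}>\delta]\le2\,\mathbf E_Q[(3Z/\delta)^{2r}]\le4\Big(\frac{18e\,rT}{\delta^2N}\Big)^r\le4\cdot2^{-r},$$

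where the last step uses $18e<50$. Averaging over the other rows and the adversary's coins proves part 1.

For part 2, we have $\min(\delta,1)^2R/T\ge\log^\mu n/\max(\delta,1)^2=\omega(\log n)$, so the bound of part 1 is negligible. The noise is $R/2$ times an $R$-average, so (1) and Markov's inequality give

$$\Pr\big[|B_R-R/2|>\sqrt R\log n\big]\le2e^{-2\log^2n}=\mathsf{neg}(n).$$

Finally, $\sqrt R\log n=\tilde O(\sqrt T/\delta)$. ∎

**The Conditions on $\mu$ and $\delta$.** Neither condition in part 2 can be relaxed in a statement that includes $T=1$. Let $d_i$ be one uniform bit, and query that bit. With probability $2^{-R}$ we get $s_1\in\{0,R+1\}$, which reveals it. Privacy thus requires $\lceil\delta^{-2}\log^\mu n\rceil=\omega(\log n)$. This is the condition $\delta=o(\log^{(\mu-1)/2}n)$, and for constant $\delta$ it says $\mu>1$.

**Intermediate Answers.** The adversary can compute its own confidence and stop as soon as that has moved by more than $\delta$. Part 1 therefore also bounds the probability of a breach at any time during the interaction.

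**Vertically Partitioned Databases.** A query to a server holding some of the columns is a query whose function $g$ ignores the remaining columns. The theorem applies when each server runs $\mathcal A$ with independent coins and $T$ counts the queries to all servers.

## 5 Open Problems

We close with two questions about the method.

**Sharp Constants.** We did not optimize the constant 100. For a fixed vector of queries, binomial noise matches the standard Gaussian guarantee to leading order [1]. Can an argument as short as ours recover that constant for adaptive queries?

**Larger Contributions.** Proposition 2 uses the fact that a row contributes a single bit to each answer. For contributions in $\{0,\dots,h\}$, a reference with $h$ extra coins gives likelihood ratios that are polynomials of degree $h$ in the count, and these are no longer all related by a change of sign. We do not know an equally direct treatment of that case.
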